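# The Cost of a Geometry in One Hidden Layer: Metric Similarity Analysis and Kakeya Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric similarity analysis (MSA) compares neural representations through their pullback metrics. We ask which Riemannian geometries a single hidden layer can reproduce under this comparison, and how many neurons it needs. The metric of such a layer is always a Hessian, so most geometries cannot be matched exactly. We prove that a tanh layer nevertheless approximates every smooth geometry, and that the cost obeys a dichotomy. Metrics that are conformal to a positive mixture of hyperplanes are reached to error $\varepsilon$ with polynomially many neurons. For all other metrics, the optimal width is $\exp(\varepsilon^{-1+o(1)})$. Both sides of this estimate come from Kakeya geometry, and the lower bound holds for all activations and weights. It follows that *i)* one hidden layer can need exponential width to imitate a four-neuron network on the square, *ii)* ReLU layers are not universal at any width, and *iii)* the exponential cost also applies to the Fisher geometry of linear-nonlinear populations.

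## 1 Introduction

A hidden layer warps its input manifold, and the warping is recorded by the pullback metric. Cayco-Gajic and Pellegrino [1] proposed MSA as a distance between such metrics. Their first application is a single tanh layer on a square of inputs, which acquires very different geometries under rich and lazy training. To interpret a low similarity between such a layer and another model, one needs to know whether any choice of weights could have produced a high one.

Classical approximation theory does not settle this, because it relies on cancellation between neurons in a readout. The metric allows no cancellation. Each neuron adds a positive semidefinite term that is constant along hyperplanes, so a neuron placed to shape the geometry near one input also distorts it across the whole domain.

MSA, however, averages a bounded quantity. A large distortion costs little if it is confined to a small set. The problem thus becomes one of arranging long thin slabs so that their unwanted parts overlap, which is a problem of Kakeya type. **We use this connection to determine the best MSA error of a layer of width $n$**, up to a factor $(\log\log n)^2$, for every smooth target outside an explicit class.

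<u>Our main results are:</u>

1. ***Universality.*** A tanh layer approximates any smooth metric with error $O((\log\log n)^2/\log n)$.
2. ***A dichotomy.*** The error decays polynomially for the conformally Crofton metrics defined below. For every other metric it is at least $c/\log n$, and this order is attained in an example.

<u>We draw consequences for:</u>

- ***Depth.*** Already on two-dimensional inputs, a second hidden layer can reduce the size from $\exp(\varepsilon^{-1+o(1)})$ to a constant.
- ***Activation functions.*** For rectifying layers the error typically has a positive floor.
- ***Statistical manifolds.*** The lower bound applies to Fisher–Rao metrics of independent linear-nonlinear neurons.

### Related work

**Geometry of shallow networks.** Pullback metrics of random and trained layers are studied in [1–3]. The closest observation is due to Zavatone-Veth et al. [2], who note that the derivative of a shallow metric is a symmetric tensor. This is the Hessian constraint used below. Amari and Armstrong [4] ask which metrics are Hessian in some coordinates, whereas here the coordinates are fixed and a conformal factor is free. We know of no earlier universality theorem or width lower bound for MSA.

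**Approximation and depth.** In fixed dimension, shallow tanh networks approximate smooth functions faster than any power of the width [5]. Standard exponential depth separations let the dimension grow [6], or let the depth grow with the accuracy [7]. In our separation the dimension, the depths and the smooth target are all fixed.

**Kakeya and Nikodym sets.** Alberti's Lusin theorem [8] is the model for removing a differential constraint by discarding a small set. Our construction must also keep all coefficients positive. It follows the classical route from Perron trees to Nikodym sets [9], with a binary parametrisation like Keich's [10]. Nikodym sets for hyperplanes are due to Falconer [11]. We need in addition an exact tiling and a nearly optimal count. Logarithmic Kakeya bounds go back to Córdoba [12]. For $n$ arbitrary directions they are due to Katz [13] in the plane (see also Demeter [14]) and to Di Plinio and Parissis [15] for hyperplanes. We prove the variant we need by an entropy argument.

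## 2 Theoretical framework

We first define the approximation problem and the exceptional class of metrics. We then state the main theorem and describe its mechanism. Proofs are in the appendix.

**Network model.** The input manifold is a compact convex set $\mathcal M\subset\mathbb R^m$ with nonempty interior and $m\ge2$. An affine input embedding can be absorbed into the weights. A layer of width $n$ is a map $\varphi(x)=\sigma(Wx+b)\in\mathbb R^n$, with $\sigma$ locally Lipschitz. Its pullback metric $J^\top J$ has the form

$$G(x)=\sum_{i=1}^n f_i(w_i\cdot x)\,w_iw_i^\top,\qquad |w_i|=1,\quad f_i\ge0, \tag{1}$$

with each $f_i$ Borel and locally bounded.

**The approximation error.** The target is a smooth Riemannian metric $g$ on a neighbourhood of $\mathcal M$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $g^{-1}G$. Following [1], set

$$d_{\rm SR}(G,g)=1-\sqrt{\lambda_{\min}/\lambda_{\max}},\qquad d_{\rm MSA}(G,g)=\frac1{|\mathcal M|}\int_{\mathcal M}d_{\rm SR}(G(x),g(x))\,dx,$$

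with $d_{\rm SR}=1$ where $G$ is singular. Let $E_n(g)$ be the infimum of $d_{\rm MSA}(G,g)$ over tanh layers of width at most $n$. Constants $c,C>0$ may depend on $\mathcal M$ and $g$, but never on $n$ or the weights.

**Mixtures of hyperplanes.** A steep tanh neuron concentrates its metric on a hyperplane $H_{w,b}=\{x:w\cdot x=b\}$. For a finite positive measure $\nu$ on $\mathbb S^{m-1}\times\mathbb R$, consider the matrix-valued measure

$$\Gamma_\nu=\int ww^\top\,\mathcal H^{m-1}|_{H_{w,b}}\;d\nu(w,b),$$

where $\mathcal H^{m-1}$ is surface measure.

**Definition 2.1** (Conformally Crofton metrics). The metric $g$ is *conformally Crofton* if there is a smooth $\Omega>0$ on $\mathcal M$ with the following property. On each open set with closure in the interior of $\mathcal M$, we have $\Omega g\,dx=\Gamma_\nu$ for some $\nu$. It is *conformally Hessian* if $\Omega g=\nabla^2\Psi$ for some smooth $\Omega>0$ and $\Psi$.

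Locally, $\Gamma_\nu$ is the Hessian of $\int(w\cdot x-b)_+\,d\nu$, so the first property implies the second. The second has a simple necessary condition. Contracting $\partial_k(\Omega g_{ij})=\partial_j(\Omega g_{ik})$ with $g^{ij}$ gives $d\log\Omega=\omega$, where

$$\omega_k=\frac1{m-1}\sum_{i,j}g^{ij}\,(\partial_jg_{ik}-\partial_kg_{ij}). \tag{2}$$

Hence $g$ has neither property if $d\omega\neq0$ at a single point.

**Theorem 2.2** (The cost of a geometry). *Let $g$ be a smooth metric on $\mathcal M$.*

*i) For all large $n$, $\;E_n(g)\le C(\log\log n)^2/\log n$.*

*ii) If $g$ is conformally Crofton, then $E_n(g)\le Cn^{-1/(2m+4)}$.*

*iii) If $g$ is not conformally Crofton, then every $G$ of the form (1) with $n\ge2$ satisfies*

$$d_{\rm MSA}(G,g)\ge \frac{c}{\log n}.$$

[Proof: App. A2 and A3]

No smooth target has a rate in between. For example, if $\liminf_n E_n(g)\log n=0$, then $E_n(g)$ decays polynomially.

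**Confining the distortion.** Part i) rests on a tiling that does not depend on the target. A *slab* is the region between two parallel hyperplanes.

**Theorem 2.3** (Slabs can act as pixels). *Let $v$ be a unit vector and $0<\varepsilon<1/2$. There are a set $B$ with $|B|\le\varepsilon$ and slabs $S_1,\dots,S_N$ with normals within $\varepsilon$ of $v$, such that:*

- *each point of $\mathcal M\setminus B$ lies in exactly one slab;*
- *each set $S_j\cap(\mathcal M\setminus B)$ has diameter at most $\varepsilon$;*
- $\log N\le C\varepsilon^{-1}\log^2(1/\varepsilon)$.

[Proof: App. A2.1]

Outside $B$, each slab controls one small cell. The geometry can therefore be set cell by cell, by choosing how many neurons to place in each slab.

**The limit of confinement.** For part iii), a Kakeya inequality shows that a set of volume $o(1/\log n)$ is too small to contain many hyperplane pieces with $n$ normals. The main difficulty is conformal invariance. The size of $G$ may vary without bound across $\mathcal M$, so a small MSA error gives no integral control of $G$. We delete the hyperplanes that meet the error set substantially, and show that the rest has a nonzero limit conformal to $g$.

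**Proposition 2.4** (The lower bound is attained). *On $[1,2]\times[0,1]$, the metric $g=dt^2+dy^2+(dy-\frac yt\,dt)^2$ satisfies $c/\log n\le E_n(g)\le C/\log n$.* [Proof: App. A4]

## 3 Applications

### 3.1 Separating one hidden layer from two

The expensive case of Theorem 2.2 is the typical one for deeper networks.

**Proposition 3.1** (Depth separation).

*i) Let $m\le n_1\le n_2$. For almost every tanh network with hidden widths $n_1,n_2$, the metric of the second layer is not conformally Hessian.*

*ii) For every smooth $g$ and every $s>0$, the second layer of a tanh network with $n$ neurons in total can achieve error $O(n^{-s})$.*

[Proof: App. A4]

Take $m=n_1=n_2=2$. For almost every such four-neuron network, a single layer needs $\exp(\varepsilon^{-1+o(1)})$ neurons to reach similarity $1-\varepsilon$. These targets are pulled back from $\mathbb R^2$ and are therefore flat. The obstruction is thus distinct from curvature.

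### 3.2 Comparing saturating and rectifying layers

A steep tanh neuron affects the metric on a thin slab, while a ReLU neuron affects a half-space. This difference decides universality.

**Proposition 3.2** (Rectifiers have an error floor). *Suppose that $g$ is not conformally Hessian. There is $c>0$ such that $d_{\rm MSA}(G,g)\ge c$ for every $G$ of the form (1) with monotone $f_i$, whatever the width.* [Proof: App. A4]

This covers ReLU, leaky ReLU and softplus layers.

### 3.3 Information geometry of neural populations

Consider $n$ conditionally independent neurons, where the response law of neuron $i$ depends on the stimulus only through $w_i\cdot x$. If its scalar Fisher information $f_i$ is locally bounded, the Fisher–Rao metric of the population is exactly (1). Matching an information geometry that is not conformally Crofton to error $\varepsilon$ therefore takes at least $e^{c/\varepsilon}$ neurons, for any tuning curves and noise models.

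## 4 Discussion

**Summary.** A single tanh layer is universal for MSA. The width it needs is at most polynomial for conformally Crofton targets and exponential for all others. At practical widths, a low similarity can therefore reflect the architecture alone.

**Limitations.** The results concern the hidden activations themselves, with affinely embedded inputs. A linear readout removes the obstruction, as the proof of Proposition 3.1 shows. The constant in the lower bound comes from compactness and is not explicit. The construction uses large weights, and we make no claim that training finds it.

**Future work.** We do not know whether the factor $(\log\log n)^2$ is ever needed. The polynomial exponent in the Crofton case has not been optimised.

# Appendix

## A1 Preliminaries

We write $|\cdot|$ for volume, or for surface measure on a hyperplane, and $\|\nu\|$ for total mass. The set $\mathcal M_\rho$ consists of the points at distance more than $\rho$ from the complement of $\mathcal M$.

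For positive semidefinite $G$, put $\Omega_G=\operatorname{tr}(g^{-1}G)/m$. Then

$$d_{\rm SR}(G,g)\le C\|G-g\|,\qquad \|G-\Omega_Gg\|\le C\,d_{\rm SR}(G,g)\operatorname{tr}G. \tag{A1}$$

The first inequality holds because eigenvalues in $[1-\eta,1+\eta]$ give $d_{\rm SR}\le\eta$. The second follows from $\lambda_{\max}-\lambda_{\min}\le2d_{\rm SR}\lambda_{\max}$.

**Lemma A1** (Regularity of the conformal factor). *Let $D\subset\mathcal M$ be open and convex. Let $\mu\ne0$ be a positive Radon measure on $D$ with $\partial_k(\mu g_{ij})=\partial_j(\mu g_{ik})$ in distributions. Then $\mu$ has a smooth positive density $\Omega$, and $d\log\Omega=\omega$.*

*If such sets $D$ cover the interior of $\mathcal M$, then all these densities are constant multiples of one smooth $\Omega_0>0$ on $\mathcal M$, and $\Omega_0g$ is a Hessian.*

*Proof.* Contraction gives $\partial_k\mu=\omega_k\mu$. Hence $\Delta\mu=\operatorname{div}(\omega\mu)$, and $\mu$ is smooth by elliptic regularity. Along segments the density solves a linear ODE, so it vanishes everywhere or nowhere.

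Under the covering hypothesis $\omega$ is closed on $\mathcal M$, so $\omega=d\log\Omega_0$ by the Poincaré lemma. The tensor $\partial_k(\Omega_0g_{ij})$ is symmetric, and two more applications of that lemma give $\Omega_0g=\nabla^2\Psi$. ∎

## A2 Upper bounds

### A2.1 The tiling

We use coordinates $(t,y)$, with $y$ vertical. Widths of strips are measured vertically. Statements about tilings hold up to null sets, which are added to $B$ at the end.

**Lemma A2** (Tiling a triangle). *Let $T=\{0\le y\le t\le1\}$ and let $K\ge1$ be an integer. There are fewer than $2^K$ strips $S$, with slopes in $[0,1]$ and starting times $\tau_S\in\{1/K,\dots,1\}$, and a set $B_T$ of area at most $4/K$, such that:*

- *the pieces $S\cap\{\tau_S\le t\le1\}$ are disjoint, lie in $T$, and cover $T\setminus B_T$;*
- *each $S\cap\{0\le t<\tau_S\}$ lies in $B_T$;*
- *the strips with any given starting time have total width $1/K$.*

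*Proof.* Let $t_k=k/K$. For a word $e\in\{0,1\}^k$, define

$$\ell_e(t)=\sum_{j=1}^k e_j2^{-j}(t-t_j),\qquad T_e=\{t_k\le t\le1,\ \ 0\le y-\ell_e(t)\le2^{-k}(t-t_k)\}.$$

For $0\le k<K$, define also the strip

$$S_e=\{2^{-k}(t-t_{k+1})\le y-\ell_e(t)\le2^{-k}(t-t_k)\},$$

with starting time $t_{k+1}$ and width $2^{-k}/K$. Then $T_\varnothing=T$. Over $[t_{k+1},1]$, the triangle $T_e$ is the disjoint union of $T_{e0}$, $T_{e1}$ and $S_e$.

For $t\in[t_k,t_{k+1})$, let the section of $B_T$ be

$$\bigcup_{e\in\{0,1\}^k}\Big(\ell_e(t)+\frac{2^{-k}}K[-3,1]\Big).$$

It has length at most $4/K$. At such a time, $T$ is tiled by the strips that have started and by the triangles $T_e$ of level $k$. The sections of these triangles lie in $B_T$.

A strip that has not started has level $k'\ge k$. Let $e$ be the first $k$ letters of its word. On this strip, $y-\ell_e(t)\le2^{-k}/K$ and

$$y-\ell_e(t)\ge-\frac1K\Big(\sum_{j>k}(j-k)2^{-j}+(k'+1-k)2^{-k'}\Big)\ge-\frac{3\cdot2^{-k}}K.$$

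So its section also lies in $B_T$. ∎

*Proof of Theorem 2.3.* It suffices to obtain the conclusions with $C\varepsilon$ in place of $\varepsilon$.

**The square.** A *configuration* consists of a set $B$ and finitely many pairs $(S,J)$. Here $S$ is a strip over $0\le t\le1$ contained in $Q=[0,1]^2$, and $J\subset[0,1]$ is an interval. We require the *cells* $P=S\cap(J\times\mathbb R)$ to be disjoint. We also require $B$ to contain $Q\setminus\bigcup P$ and every $S\setminus P$. Start from $S=Q$, $J=[0,1]$ and $B=\varnothing$, and set

$$R=\lceil5\log(1/\varepsilon)\rceil,\qquad K=\lceil R/\varepsilon\rceil,\qquad q=K\lceil1/\varepsilon\rceil.$$

Call a cell *long* if $|J|>\varepsilon$. In one round, we replace each long cell as follows.

1. Cut $S$ into $q$ parallel strips of equal width $h$. Discard the outer $\lceil1/\varepsilon\rceil$ on each side, and add their parts over $J$ to $B$.
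2. Over $J$, each remaining strip is a parallelogram. Cut it along a diagonal. Both halves are images of $T$ under affine maps that preserve verticals, one of which reverses time.
3. Apply Lemma A2 to each half. The images of its strips and pieces are the new strips and cells. Add the images of $B_T$ to $B$.

A new strip $S'$ lies inside its parallelogram at one endpoint of $J$. Its slope differs from that of $S$ by at most $h/|J|\le h/\varepsilon$. The discarded margins therefore ensure that $S'\subset S$ over all of $[0,1]$.

Let $P'$ be the cell of $S'$. Over $J$, the set $S'\setminus P'$ lies in an image of $B_T$. Elsewhere it lies in $S\setminus P\subset B$. So we again have a configuration, and $|B|$ has grown by at most $\sum_P(2+8)|P|/K\le10/K$.

The cells $P'$ replacing $P$ satisfy

$$\sum|P'||J'|\le\frac{2qh}K|J|^2\sum_{k=1}^K\Big(1-\frac kK\Big)^2\le\frac23|P||J|.$$

After $R$ rounds, the long cells thus have total area at most $(2/3)^R/\varepsilon\le\varepsilon$. Delete their strips and add these cells to $B$. Now $|B|\le11\varepsilon$, every $|J|\le\varepsilon$, and the number of strips is at most

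$$N_0=(2q\,2^K)^R\le\exp\big(C\varepsilon^{-1}\log^2(1/\varepsilon)\big).$$

**The cube.** We shorten the coordinates $t_1,\dots,t_{m-1}$ in turn. After $j$ steps, each slab has the form $S=\{0\le y-\ell(t)\le h\}\subset[0,1]^m$ with $\ell$ affine. Its cell $P$ is its part over a box $J_1\times\dots\times J_j\times[0,1]^{m-1-j}$.

Pull back the planar configuration by the map $(t,y)\mapsto(t_{j+1},(y-\ell(t))/h)$. This gives new slabs inside $S$. Intersect the pulled-back cells and exceptional set with $P$. The result is again a configuration, and $|B|$ grows by at most $11\varepsilon\sum|P|\le11\varepsilon$. After $m-1$ steps there are at most $N_0^{m-1}$ slabs.

Each slab stays in the unit cube over $[0,1]^{m-1}$, so its slopes are at most $1$. Compress $y$ by the factor $\lceil1/\varepsilon\rceil$ and stack that many copies. All cells now have diameter $O(\varepsilon)$, and all normals are within $O(\varepsilon)$ of vertical. Finally, scale and move the cube so that it contains $\mathcal M$ and has vertical direction $v$. ∎

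### A2.2 From hyperplanes to neurons

Let $k_\lambda(u)=\frac34\lambda\operatorname{sech}^4(\lambda u)$, which is a probability density, and put

$$\Gamma_{\nu,\lambda}(x)=\int k_\lambda(w\cdot x-b)\,ww^\top d\nu(w,b).$$

We use the standard sampling argument [16]. Draw $n$ independent neurons $\tanh(\lambda(w\cdot x-b))$ from $\nu/\|\nu\|$. A constant multiple of their metric has mean $\Gamma_{\nu,\lambda}(x)$ and standard deviation at most $\|\nu\|\lambda/\sqrt n$. By (A1) and scale invariance, for any measurable set $B$,

$$E_n(g)\le C\Big(|B|+\|\Gamma_{\nu,\lambda}-g\|_{L^1(\mathcal M\setminus B)}+\frac{\|\nu\|\lambda}{\sqrt n}\Big). \tag{A2}$$

**Lemma A3.** *Let $G^*=\sum_{j=1}^Na_j\mathbf 1_{S_j}w_jw_j^\top$, where $S_j$ is a slab with unit normal $w_j$ and $0\le a_j\le C$. Suppose that $\|G^*-g\|\le C\varepsilon$ on $\mathcal M$ outside a set of volume $C\varepsilon$. Then $E_n(g)\le C'\varepsilon$ for $n\ge(N/\varepsilon)^4$.*

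*Proof.* On $\mathcal M$, write $S_j=\{w_j\cdot x\in I_j\}$ with $|I_j|\le C$. Take $\nu=\sum_j a_j\,\delta_{w_j}\otimes\mathbf 1_{I_j}db$, so that $\|\nu\|\le CN$. Since $\|k_\lambda*\mathbf 1_{I_j}-\mathbf 1_{I_j}\|_1\le C/\lambda$, we have $\|\Gamma_{\nu,\lambda}-G^*\|_{L^1(\mathcal M)}\le CN/\lambda$. Apply (A2) with $\lambda=N/\varepsilon$. ∎

*Proof of Theorem 2.2 i).* As in [17], write $g=\sum_la_l(x)v_lv_l^\top$ with finitely many unit vectors $v_l$ and smooth $a_l\ge0$. To obtain this, express $g(x_0)$ as a strictly positive combination of matrices $vv^\top$ that form a basis of the symmetric matrices. The coefficients stay positive near $x_0$, and a partition of unity joins the local decompositions.

Apply Theorem 2.3 to each $v_l$. Give each slab the value of $a_l$ at a point of its part in $\mathcal M\setminus B$, and drop the slab if that part is empty. Outside the exceptional sets, the resulting $G^*$ is within $C\varepsilon$ of $g$. By Lemma A3, $E_n(g)\le C\varepsilon$ whenever $\log n\ge C\varepsilon^{-1}\log^2(1/\varepsilon)$. ∎

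*Proof of Theorem 2.2 ii).* By conformal invariance we may assume $\Omega=1$. For small $\rho$, choose $\nu$ with $\Gamma_\nu=g\,dx$ on $\mathcal M_\rho$, and delete the hyperplanes that miss $\mathcal M_{2\rho}$. The identity persists on $\mathcal M_{2\rho}$. Each remaining hyperplane has area at least $c\rho^{m-1}$ in $\mathcal M_\rho$, so taking traces gives $\|\nu\|\le C\rho^{1-m}$.

Since $\hat k_1$ is even and Schwartz, $\hat\Phi(\xi)=\hat k_1(|\xi|)$ defines a Schwartz function on $\mathbb R^m$ with integral $1$. Put $\Phi_\lambda(x)=\lambda^m\Phi(\lambda x)$. All its one-dimensional marginals equal $k_\lambda$, so $\Gamma_{\nu,\lambda}=\Phi_\lambda*\Gamma_\nu$.

Take $\lambda=\rho^{-2}$ and $x\in\mathcal M_{3\rho}$. The ball of radius $\rho$ about $x$ contributes $g(x)+O(\rho)$ to this convolution. Its complement contributes at most $C_p\|\nu\|\lambda(\lambda\rho)^{-p}$ for every $p$, which is $O(\rho)$. Thus (A2) gives $E_n(g)\le C(\rho+\rho^{-m-1}n^{-1/2})$. Choose $\rho=n^{-1/(2m+4)}$. ∎

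## A3 The lower bound

### A3.1 A Kakeya inequality along a line

The next lemma plays the role of the maximal inequalities in [13–15]. It concerns hyperplanes through the points of a single line.

**Lemma A4.** *Let $n\ge2$, let $A_1,\dots,A_n\subset[-L,L]$ be disjoint Borel sets, and let $s_1,\dots,s_n\in\mathbb R^{m-1}$. Then $Z(t,y)=\sum_i\mathbf 1_{A_i}(y-s_i\cdot t)$ satisfies*

$$\int_{|t|\le L}\int_{\mathbb R}Z^2\,dy\,dt\le C_{L,m}\log n.$$

*Proof.* It suffices to bound $\mathbb E\|Z(t,\cdot)\|_2^2$ for a standard Gaussian $t$. Discard the null sets $A_i$. Let $p_\tau$ be the centred Gaussian density of variance $\tau$, and put $u_i=p_\tau*\mathbf 1_{A_i}$. Then $u_i>0$ and $\sum u_i\le1$.

We have $\|Z(t,\cdot)\|_1\le2L$, and $\int_0^1\tau\xi^4e^{-2\tau\xi^2}d\tau\ge c$ for $|\xi|\ge1$. By Plancherel's theorem,

$$\|Z(t,\cdot)\|_2^2\le C+C\int_0^1\tau\,\|p_{2\tau}''*Z(t,\cdot)\|_2^2\,d\tau. \tag{A3}$$

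Write $p''_{2\tau}*\mathbf 1_{A_i}=p'_\tau*u_i'$, expand the square, and average over $t$. This gives

$$\mathbb E\|p_{2\tau}''*Z\|_2^2=-\sum_{i,j}\iint u_i'(y)\,u_j'(z)\,p''_{2\tau+|s_i-s_j|^2}(y-z)\,dy\,dz.$$

For all $\tau'\ge\tau$ we have $|p''_{\tau'}(z)|\le C(\sqrt\tau+|z|)^{-3}$, and this bound has integral $C/\tau$. The inequalities of Young and Cauchy–Schwarz give

$$\tau\,\mathbb E\|p_{2\tau}''*Z\|_2^2\le C\int\Big(\sum_i|u_i'|\Big)^2dy\le C\sum_i\int\frac{(u_i')^2}{u_i}\,dy.$$

Define the entropy $h(\tau)=-\sum_i\int u_i\log u_i\ge0$. Since $\partial_\tau u_i=u_i''/2$, the last sum equals $2h'(\tau)$, which is de Bruijn's identity. The expectation of (A3) is therefore at most $C+Ch(1)$.

At $\tau=1$, put $U=\sum u_i\le p_1*\mathbf 1_{[-L,L]}$. Then

$$-\sum_i u_i\log u_i\le U\log n-U\log U\le U\log n+\sqrt U.$$

Hence $h(1)\le2L\log n+C$. ∎

### A3.2 Proof of Theorem 2.2 iii)

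Write $F=\operatorname{tr}G$, and let $\angle\in[0,\pi/2]$ denote the angle between unoriented directions. The *hyperplanes through $x$* are the $n$ hyperplanes $H_{w_i,w_i\cdot x}$, with *weights* $f_i(w_i\cdot x)$.

If $d_{\rm SR}(G(x),g(x))\le1/2$, then $G(x)\succeq\kappa F(x)I$, where $\kappa\in(0,1/2]$ depends only on $g$. Put $\alpha=\sqrt{\kappa/8}$. Testing against a unit vector orthogonal to $w$ shows that, at such a point,

$$\sum_{i:\ \angle(w_i,w)\ge2\alpha}f_i(w_i\cdot x)\ge\frac\kappa2F(x)\qquad\text{for every direction }w. \tag{A4}$$

Suppose that the bound in iii) fails. Then there is a sequence of fields $G$, of widths $n\ge2$, and positive numbers $\delta\to0$ with $d_{\rm MSA}(G,g)\log n\le\delta^5$. We omit the sequence index and show that $g$ is conformally Crofton. By Markov's inequality, the set

$$B=\{x\in\mathcal M:d_{\rm SR}(G(x),g(x))>\delta\}$$

satisfies $|B|\log n\le C\delta^4$.

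**Step 1: few points lie on dirty hyperplanes.** Call $H_{w_i,b}$ *dirty* if $|H_{w_i,b}\cap B|>\delta$, and *clean* otherwise. Let $X$ be the set of points of $\mathcal M$ on a dirty hyperplane. Let $X_w$ be the set of those on a dirty hyperplane with $\angle(w_i,w)\ge\alpha$. We claim that

$$|H_{w,b}\cap X_w|\le C\delta\quad\text{for all }(w,b),\qquad\text{and}\qquad|X|\le C\delta. \tag{A5}$$

Put $\alpha'=\sin\alpha/\sqrt{m-1}$. Fix $x_0\in\mathcal M$ and a unit vector $e$, and use coordinates $x=x_0+t+ye$ with $t\perp e$. Consider the points $x_0+ye\in\mathcal M$ that lie on a dirty hyperplane with $|w_i\cdot e|\ge\alpha'$. Assign each such $y$ to the least index $i$ that occurs. This gives disjoint sets $A_i$.

The hyperplane through $x_0+y_0e$, for $y_0\in A_i$, is a graph $y=y_0+s_i\cdot t$. Its intersection with $B$ projects to a set of values of $t$ with measure at least $\alpha'\delta$. By Lemma A4,

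$$\alpha'\delta\sum_i|A_i|\le\int_BZ\le C\sqrt{|B|\log n}\le C\delta^2.$$

So these points occupy length at most $C\delta$ on the line.

If $\angle(w_i,w)\ge\alpha$, then $|w_i\cdot e|\ge\alpha'$ for some $e$ in a fixed orthonormal basis of $w^\perp$. Fubini's theorem inside $H_{w,b}$ now gives the first bound in (A5). The second follows by integrating in $b$, since $X\subset X_w\cup X_{w'}$ whenever $w\perp w'$.

**Step 2: deletion.** Fix a small $\rho>0$. Constants may now depend on $\rho$. Let $D$ and $D'$ be the open neighbourhoods of $\mathcal M_{2\rho}$ of radii $\rho$ and $\rho'=\rho(1+\cos\alpha)/2$.

Retain only the clean hyperplanes that meet $D$. That is, put $\tilde f_i(b)=f_i(b)$ for these and $\tilde f_i(b)=0$ otherwise. Let $\tilde G$ be the resulting field (1), let $\tilde F$ be its trace, and put $\nu=\sum_i\delta_{w_i}\otimes\tilde f_i(b)\,db$. Then $\tilde G\,dx=\Gamma_\nu$, and for Borel sets $V_i$,

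$$\sum_i\int_{V_i}\tilde f_i(w_i\cdot x)\,dx=\sum_i\int\tilde f_i(b)\,|H_{w_i,b}\cap V_i|\,db. \tag{A6}$$

On $D\setminus(B\cup X)$ we have $\tilde G=G\ne0$. This set has positive volume for small $\delta$, so $\nu\ne0$. Rescale $G$ so that $\|\nu\|=1$. Then $\int_{\mathcal M}\tilde F\le C$.

**Step 3: little retained mass lies on $B\cup X$.** Cleanness and (A6) give $\int_B\tilde F\le\delta$. For $x\in(D\cap X)\setminus B$, we claim that

$$\tilde F(x)\le\frac2\kappa\sum_i\tilde f_i(w_i\cdot x)\,\mathbf 1_{X_{w_i}}(x). \tag{A7}$$

Choose a dirty hyperplane through $x$, with normal $w_j$. There are two cases.

- Another dirty hyperplane through $x$ makes an angle of at least $2\alpha$ with it. Then every $w_i$ is at angle at least $\alpha$ from one of the two normals. So $x\in X_{w_i}$ for all $i$, and (A7) holds.
- All hyperplanes through $x$ with $\angle(w_i,w_j)\ge2\alpha$ are clean. Then they are retained, and $x\in X_{w_i}$ for each of them. So (A7) follows from (A4).

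Integrating (A7) with (A5) and (A6) gives $\int_{D\cap(B\cup X)}\tilde F\le C\delta$. On the rest of $D$ we have $d_{\rm SR}(\tilde G,g)\le\delta$. By (A1),

$$\int_D\|\tilde G-\Omega_{\tilde G}\,g\|\,dx\le C\delta. \tag{A8}$$

**Step 4: the mass does not escape to the boundary.** Let $F'(x)$ be the total weight of the retained hyperplanes through $x$ that meet $D'$. Put $Y=\{x\in\mathcal M:F'(x)\ge\kappa F(x)/2\}$.

Let $H$ be a retained hyperplane with normal $w$. It contains a point $z+aw$ with $z\in\mathcal M_{2\rho}$ and $|a|<\rho$. The disc in $H$ about this point, of radius $r=\rho(1-\cos\alpha)/2$, lies in $\mathcal M$.

Take $x$ in this disc and outside $B\cup X_w$. Every hyperplane through $x$ with $\angle(w_i,w)\ge2\alpha$ is clean. Its distance from $z$ is

$$|w_i\cdot(x-z)|<\rho\cos\alpha+r=\rho',$$

so it meets $D'$. By (A4), $x\in Y$.

Since $H$ is clean, (A5) now gives $|H\cap Y|\ge c$ for small $\delta$. Therefore

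$$c\le\int_Y\tilde F\le\int_YF\le\frac2\kappa\int_{\mathcal M}F'\le C\,\nu\{H:H\cap D'\ne\varnothing\}.$$

Fix a nonnegative $\chi\in C_c(D)$ equal to $1$ on a neighbourhood of $\overline{D'}$. Its integral over any hyperplane meeting $D'$ is bounded below. Hence

$$\int\chi\tilde F\,dx\ge c. \tag{A9}$$

**Step 5: the limit.** The probability measures $\nu$ are supported in a fixed compact set, so a subsequence converges weakly to some $\nu_\infty$. For $\phi\in C_c(D)$, the function $(w,b)\mapsto\int_{H_{w,b}}\phi$ is continuous. Thus $\tilde G\,dx\to\Gamma_{\nu_\infty}$ against such test functions.

By (A8), $\Gamma_{\nu_\infty}=\mu g$ on $D$ for a positive measure $\mu$. By (A9), $\mu\ne0$. Since $\Gamma_{\nu_\infty}$ is a distributional Hessian, Lemma A1 applies.

As $\rho\to0$, the convex sets $D\supset\mathcal M_{2\rho}$ exhaust the interior of $\mathcal M$. On each of them, $\Omega_0g\,dx$ is a positive multiple of the corresponding $\Gamma_{\nu_\infty}$. So $g$ is conformally Crofton, which is a contradiction. ∎

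## A4 Examples and applications

*Proof of Proposition 2.4.* Formula (2) gives

$$\omega=-\frac{t\,dt+y\,dy}{2t^2+y^2},\qquad d\omega=\frac{2ty}{(2t^2+y^2)^2}\,dt\wedge dy.$$

The lower bound follows from Theorem 2.2 iii).

For the upper bound, cut $\{0\le y\le t\le2\}$ into the $K$ triangles $j/K\le y/t\le(j+1)/K$. Apply an affine copy of Lemma A2 to each. Outside a set of area $16/K$, each point of the rectangle lies in exactly one strip $S$, and its slope $s_S$ is within $1/K$ of $y/t$. Apply Lemma A3 to

$$G^*=dt^2+dy^2+\sum_S\mathbf 1_S\,(dy-s_S\,dt)^2,$$

with $\varepsilon=1/K$ and $N\le K2^K+2$. This gives $E_n(g)\le C/K$ whenever $\log n\ge CK$. ∎

*Proof of Proposition 3.1.* i) First take $m=n_1=n_2=2$ and $\varphi_\eta(x)=\tanh(\eta A\tanh x)$. Choose $A$ with unit columns whose inner product is $\gamma\in(0,1)$. As $\eta\to0$, the metric divided by $\eta^2$ converges in $C^2$ to

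$$p^2dx_1^2+2\gamma pq\,dx_1dx_2+q^2dx_2^2,\qquad p=\operatorname{sech}^2x_1,\quad q=\operatorname{sech}^2x_2.$$

For this metric, (2) gives

$$(1-\gamma^2)\,\omega=\Big(\gamma^2\frac{p'}p+\gamma\frac{pq'}{q^2}\Big)dx_1+\Big(\gamma^2\frac{q'}q+\gamma\frac{qp'}{p^2}\Big)dx_2.$$

Therefore

$$d\omega=\frac{2\gamma}{1-\gamma^2}\,(p\cosh2x_2-q\cosh2x_1)\,dx_1\wedge dx_2,$$

which is nonzero when $|x_1|\ne|x_2|$. At any such point, $d\omega\neq0$ also for $\varphi_\eta$ with $\eta$ small.

In general, almost all weight matrices have full column rank, so the metric is positive definite. Fix an interior point and an affine plane through it. A conformally Hessian metric restricts to a conformally Hessian metric $g'$ on this plane. The value of $(\det g')^2\,d\omega_{g'}$ at the point is a real-analytic function of all the network parameters. The example, translated and padded with zero neurons, shows that this function is not identically zero. It is therefore nonzero almost everywhere.

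ii) By Nash's theorem [18], every smooth compact Riemannian manifold embeds smoothly and isometrically in some $\mathbb R^d$. Extending $g$ to a torus gives a smooth map $u:\mathcal M\to\mathbb R^d$ with pullback metric $g$. Polynomials of degree $k$ approximate $u$ in $C^1$ faster than any power of $k$.

We realise these polynomials by finite differences, as in [5]. The powers $(v\cdot x)^r$, with $r\le k$ and $v\in\{1\}\times\{0,\dots,k\}^{m-1}$, span all polynomials of degree at most $k$. Choose $b_0$ at which no derivative of tanh vanishes. Take the $(k+1)^m$ neurons $\tanh(b_0+jh\,v\cdot x)$ with $0\le j\le k$. As $h\to0$, their $r$th difference in $j$, divided by $h^r$, converges in $C^1$ to $\tanh^{(r)}(b_0)(v\cdot x)^r$.

Hence a linear readout $\tilde u$ of this layer approximates $u$ in $C^1$ faster than any power of $k$. The second layer $\tanh(\eta\tilde u)$ has $d$ neurons. Its metric divided by $\eta^2$ tends uniformly to that of $\tilde u$ as $\eta\to0$. The claim follows from (A1). ∎

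*Proof of Proposition 3.2.* Suppose that $d_{\rm MSA}(G,g)\to0$ along a sequence. Changing the signs of the $w_i$, we may assume that every $f_i$ is nondecreasing. The set $B=\{d_{\rm SR}>1/2\}$ has volume tending to zero.

Take any interior point as the origin. Choose $\rho$ so that the ball $D_+$ of radius $\rho_+=\rho/\cos\alpha$ lies in $\mathcal M$. Let $D$ be the open ball of radius $\rho$, and put $\rho'=\rho_+\cos2\alpha<\rho$. Eventually $G$ is nonzero somewhere in $D$, so we can normalise $\sum_if_i(\rho)=1$. Then $F\le1$ on $D$.

For nonzero $x\in D_+\setminus B$, apply (A4) with $w=x/|x|$. Every index in that sum has $w_i\cdot x\le\rho'$, so

$$F(x)\le\frac2\kappa\sum_if_i(\rho').$$

Each cap $D_+\cap\{w_i\cdot x\ge\rho\}$ has the same positive volume, so $\int_{D_+\setminus B}F\ge c$ eventually. It follows that $\sum_if_i(\rho')\ge c$. Integrating over the caps $D\cap\{w_i\cdot x\ge\rho'\}$ then gives $\int_DF\ge c$.

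A subsequence of the fields $G$ therefore has a nonzero weak-$*$ limit in $L^\infty(D)$. By (A1) the limit is a nonnegative function times $g$. It also inherits the identities $\partial_kG_{ij}=\partial_jG_{ik}$. The balls $D$ cover the interior of $\mathcal M$, so Lemma A1 shows that $g$ is conformally Hessian, which is a contradiction. ∎
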